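\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\val}{\operatorname{val}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert_1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Bounds for Learning-Augmented Maximum Flow\\ under Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Polak and Zub warm-start the Ford-Fulkerson method with a flow learned by minimizing the expected $\ell_1$ error, and they leave open how small that error is. We determine the worst case of their framework on $n$-node networks without parallel edges, when $p$ capacities are independently perturbed by one unit, $36\le p\le n^2/32$, and ties between maximum flows are broken in favor of the smallest $\ell_1$ norm. We construct a network on which the optimal prediction leaves $\Omega(n\sqrt p)$ augmenting paths to be found, although the solution of any single past instance leaves at most $2p$ iterations. We also construct one on which every prediction has expected error $\Omega(n\sqrt p)$, even if it ignores flow conservation. Both lower bounds are tight: we prove that the maximum flows of two independent instances are at expected distance at most $10n\sqrt p$, regardless of the number of edges and the size of the capacities. If the noise is only $k$-wise independent, for a constant $k$ and $p\le n/4$, the error can be $\Omega(np)$.
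\end{abstract}

\section{Introduction}

When maximum flow instances come from a common distribution, it is natural to start each computation from a flow learned on earlier ones. Polak and Zub~\cite{PolakZ24} give guarantees for both halves of this plan. Their algorithm turns a prediction with $\ell_1$ error $\eta$ into a maximum flow in $O(\eta)$ linear-time iterations, and their learner finds a prediction whose expected error is within an additive constant of the minimum. That minimum is called the \emph{representation error}. Their first open problem asks when it is small, and they point out that no standard method for bounding it seems to be available.

Suppose that the instances are noisy copies of one network, with independent noise on different edges. How large can the representation error be? And is the prediction that attains it a good place to start, compared with simply reusing the last solution?

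We answer both questions up to constant factors, in the worst case. The answer to the second one is negative. Even with a constant number of noisy edges, the learned prediction can need $\Omega(n)$ times more iterations than each of the flows it was learned from.

\subsection{Our results}

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges, with no loops or parallel edges. No edge enters the source $s$ or leaves the sink $t$. Capacities are nonnegative integers. As in~\cite{PolakZ24}, a \emph{prediction} is a vector in $\mathbb{Z}_{\ge0}^E$ that satisfies flow conservation.

\begin{definition}
A distribution over capacity vectors is a \emph{$(p,a)$-distribution} if it is the law of $c(\xi_1,\dots,\xi_p)$, where the $\xi_j$ are independent and changing one argument changes $c$ by at most $a$ in the $\ell_1$ norm. It is \emph{elementary} if at most $p$ edges get capacity $0$ or $a$ by independent fair coin tosses, and all other capacities are fixed.
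\end{definition}

The general form covers, e.g., a noisy pixel that affects several edges of an image segmentation network. Our tight lower bounds need only the elementary form.

The learner of~\cite{PolakZ24} is trained on one maximum flow $f^*(c)$ per instance, so ties have to be broken. Fix costs $w\in\mathbb{R}^E$ and an order of the edges. We let $f^*(c)$ be the integral maximum flow that minimizes $w\cdot f$, and the lexicographically smallest one if there are several. With \emph{unit costs} this is a maximum flow of smallest $\ell_1$ norm. A prediction $f$ is \emph{optimal} for a distribution if it minimizes $\Ex\norm{f-f^*(c)}$. The learner outputs a prediction that is optimal for the uniform distribution over its samples~\cite[Theorem~3]{PolakZ24}.

The warm-started algorithm has two steps. While some edge is overloaded, it removes one unit of flow from a cycle or an $s$-$t$ path through that edge. Then it runs the Ford-Fulkerson method. Let $T(f,c)$ be the total number of iterations of the two steps. All our bounds on $T$ hold however the paths and cycles are chosen. With $\delta=\sum_e\max\{f(e)-c(e),0\}$, the proof of~\cite[Theorem~2]{PolakZ24} shows that
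\begin{equation}\label{eq:T}
T(f,c)\le 2\delta+\val(f^*(c))-\val(f)\le 3\norm{f-f^*(c)}.
\end{equation}

The benchmark for learning is to reuse an old solution. The upper bound in the next statement is folklore.

\begin{restatable}{proposition}{propreuse}\label{prop:reuse}
If $f$ is a maximum flow for capacities $c'$, then $T(f,c)\le2\norm{c-c'}$. In particular, $T(f,c)\le 2p$ whenever $c$ and $c'$ lie in the support of a $(p,1)$-distribution. For $n\ge16$ and $p\le n^2/32$, there is an elementary $(p,1)$-distribution on an $n$-node graph under which every prediction $f$ has $\Ex\,T(f,c)\ge p/2$.
\end{restatable}

In Section~\ref{sec:slow}, we show that the learned prediction can be far from this benchmark.

\begin{restatable}{theorem}{thmslow}\label{thm:slow}
Let $n$ be sufficiently large, let $36\le p\le n^2/32$, and break ties by unit costs. There is an elementary $(p,1)$-distribution $\mathcal D$ on an $n$-node graph such that every optimal prediction $\hat f$ satisfies
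\[T(\hat f,c)=\Omega(n\sqrt p)\qquad\text{for every $c$ in the support of $\mathcal D$.}\]
With probability at least $1-21e^{-k/200}$, the same holds for every prediction that is optimal for $k$ independent samples from $\mathcal D$.
\end{restatable}

Thus more training data makes the bad outcome more likely. Section~\ref{sec:unique} gives a variant, with correlated noise, in which all maximum flows are unique and the loss is still a factor of $\Omega(\sqrt n)$.

In Section~\ref{sec:lower}, we bound the representation error itself from below. This bound survives if flow conservation is dropped, and it decays only slowly if the best of many predictions may be picked after seeing the instance.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Let $n\ge16$, $1\le p\le n^2/32$, $a\ge1$ and $1\le K\le2^{\min\{n,p\}/60}$ be integers. There is an elementary $(p,a)$-distribution on an $n$-node graph, with a unique maximum flow in every instance, such that for all $f_1,\dots,f_K\in\mathbb{R}^E$,
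\[\Ex\min_{i\le K}\norm{f_i-f^*(c)}=\Omega\Big(an\sqrt{p/\log(2K)}\Big).\]
\end{restatable}

The network behind Theorem~\ref{thm:lower} is very simple: it adds up the noise and sends the sum down long paths. One might expect a dense network to do much more damage, since a change in one capacity can reroute flow along $n$ edges, and different capacities can use different routes. In Section~\ref{sec:upper}, we prove that no network does more.

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
For every graph as above, all costs $w$, and independent samples $c,c'$ from any $(p,a)$-distribution,
\[\Ex\norm{f^*(c)-f^*(c')}\le 10\,an\sqrt p.\]
Consequently, the representation error is at most $10\,an\sqrt p$.
\end{restatable}

For example, if every edge of a dense network is independently perturbed by a constant amount, then the flow on an average edge is predictable up to a constant. Polak and Zub remark that it is unclear whether maximum flows are as volatile as the primal solutions of weighted problems. Theorem~\ref{thm:upper} bounds this volatility under independent noise. Corollary~\ref{cor:variance} extends it to arbitrary independent capacities of finite variance, and Proposition~\ref{prop:kwise} shows that limited independence is not enough.

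Together with~\eqref{eq:T}, these results give the following worst-case expectations for $a=1$, unit costs, and $36\le p\le n^2/32$.
\begin{center}
\begin{tabular}{lcc}
prediction & $\ell_1$ error & iterations\\\hline
optimal, as learned in~\cite{PolakZ24} & $\Theta(n\sqrt p)$ & $\Theta(n\sqrt p)$\\
solution of one past instance & $\Theta(n\sqrt p)$ & $\Theta(p)$\\
lower bound for every prediction & $\Omega(n\sqrt p)$ & $\Omega(p)$
\end{tabular}
\end{center}
So a different learner can improve the worst-case number of iterations by a factor of order $n/\sqrt p$, and by no more. No learner can improve the worst-case error by more than a constant factor.

\subsection{Related work}

\paragraph{Warm-starting maximum flow.}
Reusing the flow of a previous instance is an established technique in computer vision~\cite{KohliT05}. Guarantees in terms of prediction error start with Dinitz et al.~\cite{Dinitz21} for matching, and with~\cite{PolakZ24} and Davies et al.~\cite{DaviesMVW23} for flows. The latter paper drops flow conservation, and gives a sharper running time for grid networks that change locally. Davies, Vassilvitskii, and Wang~\cite{DaviesVW24} warm-start push-relabel, using an error measure finer than the $\ell_1$ distance. This line of work concerns simple algorithms, as does ours. Asymptotically, maximum flow can be computed from scratch in almost-linear time~\cite{ChenKLPPS22}, and a recent preprint~\cite{Wice26} gives near-linear time.

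\paragraph{Learning the predictions.}
The sample complexity of learning warm starts has been improved by online learning~\cite{KhodakBTV22} and studied for several predictions at once~\cite{Dinitz22}. Sakaue and Oki~\cite{SakaueO23} stress that the choice among optimal solutions matters, and learn distances to the whole optimal set for L-convex problems. These results compare a learner with the best predictions, and do not bound the error of the best ones. For the simplex method, Parker et al.~\cite{Parker26} show that a starting basis closer to the optimal one can cost more work. Theorem~\ref{thm:slow} is similar in spirit, but it concerns the output of a learner, and its gap is tight.

\paragraph{Sensitivity of flows.}
The worst-case sensitivity of minimum cost flows is classical; see Granot and Veinott~\cite{GranotV85}. In our setting it gives the bound $anp$. Combining it with the Efron-Stein and Cauchy-Schwarz inequalities gives $O(an\sqrt{mp/n})$. Theorem~\ref{thm:upper} removes the factor $\sqrt{m/n}$, which can be of order $\sqrt n$. We are not aware of an earlier bound of this strength. The proof combines two known tools: an isoperimetric inequality going back to Talagrand~\cite{Talagrand93}, and the argument of Karger and Levine~\cite{KargerL98} that an acyclic flow of small value in a simple graph uses few edges.

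\section{An optimal prediction that is slow}\label{sec:slow}

We use throughout that a sum of $q\ge1$ fair bits takes each value with probability at most $\min\{1/2,\,0.8/\sqrt q\}$.

\thmslow*

The idea is to let the noise shift a long matching. Every instance then has a large flow, and any two instances are close, but no edge of the matching is used in half of them. The $\ell_1$ objective therefore discards the whole matching.

\paragraph{Construction.}
Let $b=\lfloor\sqrt p/4\rfloor$, $\theta=\lfloor p/2\rfloor-10b$, and $N=\lfloor n/7000\rfloor$. Since $p\ge36$, we have $b\ge\sqrt p/8$ and $\theta\ge0$. The network has the following parts, where every path has its own internal nodes.
\begin{itemize}[itemsep=2pt]
\item \emph{Noise.} There are two sets of $\lceil\sqrt p\rceil$ nodes, and $p$ edges from the first set to the second, each of capacity $0$ or $1$ at random. Edges of capacity $p$ lead from $s$ to the first set, and from the second set to a node $z$. The edge $(z,t)$ has capacity $\theta$.
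\item \emph{Supply.} There are $b$ \emph{hubs} and nodes $u_1,\dots,u_N$. Each hub has an edge of capacity $N$ from $s$, and an edge of capacity $1$ to every $u_i$.
\item \emph{Demand.} Each of the nodes $v_1,\dots,v_{N+20}$ has an edge of capacity $b$ to $t$.
\item \emph{Links.} For $1\le i\le N$ and $0\le d\le20$, a path of $31+d^2$ edges of capacity $b$ leads from $u_i$ to $v_{i+d}$. We call it a link of \emph{type} $d$.
\item \emph{Feeders.} For $1\le j\le20$, a path of $40j$ edges of capacity $b$ leads from $z$ to $v_j$.
\end{itemize}
The graph is acyclic and has at most $3502N+\frac94\sqrt p+O(1)\le n$ nodes. We pad it with isolated nodes. Let $X$ be the sum of the random capacities, and put
\[\lambda=\min\{\max\{X-\theta,0\},20b\},\qquad r=\min\{\lfloor\lambda/b\rfloor,19\}.\]

\begin{lemma}\label{lem:shift}
Every maximum flow sends $Nb$ units through the hubs. The flow $f^*(c)$ uses only links of types $r$ and $r+1$.
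\end{lemma}

\begin{proof}
Let $\rho=\lambda-rb\in[0,b]$, and define a flow $\varphi$ as follows. Node $z$ receives $\min\{X,\theta+20b\}$ units. It sends $\min\{X,\theta\}$ of them directly to $t$, $b$ along each of the first $r$ feeders, and $\rho$ along feeder $r+1$. Each $u_i$ receives $b$ units, and sends $b-\rho$ along its link of type $r$ and $\rho$ along its link of type $r+1$. Then each of $v_1,\dots,v_{N+r}$ receives $b$ units and $v_{N+r+1}$ receives $\rho$, so $\varphi$ is feasible.

No feasible flow sends more than $Nb$ units through the hubs, or more than $\min\{X,\theta+20b\}$ through $z$. Since $\varphi$ attains both bounds, so does every maximum flow.

The flow $f^*(c)$ has $\min\{X,\theta\}$ units on $(z,t)$, as otherwise moving a unit from a feeder to this edge would reduce its norm. Consider any maximum flow $f$ with this property. Let $y_{i,d}$ be its flow on the link of type $d$ from $u_i$, let $z_j$ be its flow on feeder $j$, and let $\ell_j=f(v_j,t)$. Then $\sum_jz_j=\lambda$, $\sum_j\ell_j=Nb+\lambda$, and
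\[\norm f=C+\sum_{i,d}d^2y_{i,d}+40\sum_jjz_j,\]
where $C$ depends only on $X$. Flow conservation gives
\[\sum_{i,d}d\,y_{i,d}=\sum_jj\ell_j-\sum_jjz_j-b\sum_{i=1}^Ni.\]
Writing $d^2=(d-r)(d-r-1)+(2r+1)d-r(r+1)$, we obtain
\[\norm f=C'+\sum_{i,d}(d-r)(d-r-1)\,y_{i,d}+(2r+1)\sum_jj\ell_j+(39-2r)\sum_jjz_j,\]
where $C'$ again depends only on $X$. The first sum is nonnegative, and it vanishes for $\varphi$. The other two sums have positive coefficients. The flow $\varphi$ minimizes both, because it fills the smallest indices up to the capacity $b$. Hence the first sum also vanishes for $f^*(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
We first check that $r$ takes each value with probability at most $1/5$. If $r=0$, then $X<\theta+b\le p/2-\sqrt p$. If $r=19$, then $X\ge\theta+19b\ge p/2+\sqrt p$. By Chebyshev's inequality and symmetry, each of these events has probability at most $1/8$. Any other value of $r$ corresponds to $b$ values of $X$, and has probability at most $0.8b/\sqrt p\le1/5$.

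By Lemma~\ref{lem:shift}, each of the $21$ types is therefore used by $f^*(c)$ with probability at most $2/5$. By Hoeffding's inequality, with probability at least $1-21e^{-k/200}$ each type is used in at most a $9/20$ fraction of $k$ samples. So it suffices to consider a prediction $\hat f$ that is optimal for some distribution over these instances under which each type is used with probability at most $9/20$.

Suppose that $\hat f$ is positive on a link. By flow conservation, it is positive on an $s$-$t$ path that consists of this link and three other edges. Remove one unit from that path. On each edge of the link, the error drops by $1$ when $f^*(c)$ does not use the link, and otherwise grows by at most $1$. The expected error thus changes by at most
\[3-31\cdot\Big(\frac{11}{20}-\frac9{20}\Big)<0,\]
which contradicts optimality. Hence $\hat f$ is zero on all links, and so also on all edges from $s$ to the hubs.

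The first step of the algorithm never increases flow. By Lemma~\ref{lem:shift}, the second step must then raise the total flow from $s$ to the hubs from $0$ to $Nb$. An augmenting path changes this total only if its first edge goes to a hub. Its second edge then has capacity $1$, so it carries one unit. Therefore $T(\hat f,c)\ge Nb=\Omega(n\sqrt p)$.
\end{proof}

Dropping flow conservation does not avoid this example. The optimal unconstrained prediction is the coordinate-wise median~\cite{DaviesMVW23}. It saturates all edges leaving the hubs and is zero on all links, so it leaves a total excess of $Nb$ at the nodes $u_i$.

\subsection{A variant with unique maximum flows}\label{sec:unique}

The construction above relies on costs to select a shift. If the noise may be correlated, the shift can be forced instead, by the familiar device of taking vectors in convex position.

\begin{proposition}\label{prop:unique}
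For every $q\ge1$, there is a graph with $O(q^2)$ nodes and three capacity vectors in $\{0,1\}^E$, each with a unique maximum flow, such that the only optimal prediction for the uniform distribution over them is the zero flow. This prediction needs $q^2$ iterations on each instance, while each of the three maximum flows needs at most $8q$.
\end{proposition}

\begin{proof}
Let $Q=\{1,\dots,q\}^2$ and $D=\{(0,0),(1,0),(0,1)\}$. Take nodes $u_x$ for $x\in Q$ and $v_y$ for $y\in Q+D$. Add all edges $(s,u_x)$ and $(v_y,t)$, and a path of seven edges from $u_x$ to $v_{x+d}$ for every $x\in Q$ and $d\in D$. In instance $d\in D$, the edges $(v_y,t)$ with $y\notin Q+d$ have capacity $0$, and all other edges have capacity $1$.

Shifting all of $Q$ by $d$ gives a flow of value $q^2$. In any flow of this value the average shift is $d$. As $d$ is a vertex of the triangle $D$, all shifts equal $d$, so the maximum flow is unique. Each seven-edge path is thus used with probability $1/3$. Removing an $s$-$t$ path from a nonzero prediction changes its expected error by at most $2-7/3<0$, so only the zero flow is optimal. Finally, two instances differ on at most $4q$ edges, and Proposition~\ref{prop:reuse} applies.
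\end{proof}

\section{Lower bounds for every prediction}\label{sec:lower}

\thmlower*

\begin{proof}
Let $h=\lfloor(n-2)/3\rfloor\ge n/4$. Put $r=1$ if $K=1$, and $r=\lceil8\ln(2K)\rceil$ otherwise. The bound on $K$ implies $r\le\min\{h,p\}$. Let $L=\lfloor h/r\rfloor$ and $q=\lfloor p/r\rfloor$, and note that $q\le h^2/(2r)\le hL$.

Take a set $U$ of $h$ nodes, each with an edge from $s$. For $j=1,\dots,r$, take a set $V_j$ of $L$ nodes, and $q$ edges from $U$ to $V_j$, each of capacity $0$ or $a$ at random. Every node of $V_j$ has an edge to the first node of a new path $P_j$, which has $L$ edges and ends at $t$. All fixed capacities equal $ap$. This uses at most $2+3h\le n$ nodes.

The maximum flow saturates all random edges, which determines it uniquely. It has $aX_j$ units on $P_j$, where $X_1,\dots,X_r$ are independent sums of $q$ fair bits.

For every real $y$,
\begin{equation}\label{eq:anti}
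\Pr\big(|X_j-y|<\sqrt q/8\big)\le1/2.
\end{equation}
Indeed, an open interval of length $\sqrt q/4$ contains at most one integer if $q\le16$, and at most $\sqrt q/2$ integers otherwise.

Fix $f\in\mathbb{R}^E$, and let $ay_j$ be its average over $P_j$. Say that $f$ \emph{misses} $j$ if $|X_j-y_j|\ge\sqrt q/8$. Each miss contributes at least $La\sqrt q/8$ to the error. By~\eqref{eq:anti} and Hoeffding's inequality, $f$ misses fewer than $r/4$ indices with probability at most $e^{-r/8}$. So, with probability at least $1/2$, each of $f_1,\dots,f_K$ misses at least $r/4$ indices. This follows from the union bound for $K\ge2$, and directly from~\eqref{eq:anti} for $K=1$. The expected error is therefore at least $rLa\sqrt q/64=\Omega(an\sqrt{p/r})$.
\end{proof}

The same network shows that reusing an old solution is asymptotically optimal for the number of iterations.

\propreuse*

\begin{proof}
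Since $f\le c'$, we have $\delta\le\norm{c-c'}-\sum_e\max\{c(e)-c'(e),0\}$. A minimum cut for $c'$ shows that $\val(f^*(c))-\val(f)\le\sum_e\max\{c(e)-c'(e),0\}$. The upper bound now follows from~\eqref{eq:T}.

For the lower bound, take the network above with $a=K=1$. It is acyclic, and every $s$-$t$ path contains exactly one of the $p$ random edges. A random edge with $f(e)\ge1$ and $c(e)=0$ needs an iteration of its own in the first step. A random edge with $f(e)=0$ and $c(e)=1$ leaves one unit of value to the second step, in which each augmenting path carries one unit. Every random edge is of one of these two kinds with probability $1/2$.
\end{proof}

\subsection{Limited independence}

Without any independence, perturbing $p$ capacities by one unit moves $f^*$ by at most $np$ (see Lemma~\ref{lem:sens}). For constant $k$, this bound is attained up to a constant factor even by $k$-wise independent noise.

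\begin{proposition}\label{prop:kwise}
Let $k\ge1$ and $k+2\le p\le n/4$. There is an $n$-node network in which at most $p$ capacities are $k$-wise independent fair bits, and the others are fixed, such that every $f\in\mathbb{R}^E$ has expected $\ell_1$ distance $\Omega(np/k^{3/2})$ to the nearest maximum flow.
\end{proposition}

\begin{proof}
Let $q\in\{k+1,k+2\}$ be even, and take $r=\lfloor p/q\rfloor$ blocks. In each block, $q$ random edges lead from $s$ to distinct nodes. These nodes have unit edges to a common node, which has an edge of capacity $q/2$ to a node $z$ shared by all blocks. A path of at least $n/3$ edges of capacity $p$ leads from $z$ to $t$. Every maximum flow has $Y=\sum_{j=1}^r\psi(S_j)$ units on this path, where $S_j$ is the sum of the bits in block $j$ and $\psi(i)=\min\{i,q/2\}$.

Toss one fair coin, and draw each block independently and uniformly among the strings whose parity equals the coin. Any $q-1\ge k$ bits are then independent and fair. The second difference $\psi(i)-2\psi(i+1)+\psi(i+2)$ is $-1$ for $i=q/2-1$, and $0$ otherwise. Hence the two conditional expectations of $Y$ differ by
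\[r\,2^{1-q}\bigg|\sum_{i=0}^q(-1)^i\binom qi\psi(i)\bigg|=r\,2^{1-q}\binom{q-2}{q/2-1}=\Omega(p/k^{3/2}).\]
For every real $y$, the expectation $\Ex|Y-y|$ is at least half of this difference. It remains to sum over the path.
\end{proof}

\section{A matching upper bound}\label{sec:upper}

\thmupper*

We bound the variation of the flow on each edge separately near the two ends of its feasible range, and in the middle. Near the ends, we use that the difference of two optimal flows is almost acyclic. In the middle, we use that fewer than $n$ edges can be there in any one instance. This set of edges changes from instance to instance, so we need an inequality that is \emph{linear} in the size of the gradient.

For $x\in\{0,1\}^p$, let $x^j$ be $x$ with bit $j$ flipped, and let $\bar x$ be $x$ with all bits flipped. For $\psi:\{0,1\}^p\to\mathbb{R}$, put $|\nabla\psi|(x)=\big(\sum_j(\psi(x)-\psi(x^j))^2\big)^{1/2}$.

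\begin{theorem}[$L^1$ Poincar\'e inequality~\cite{Talagrand93}, with the constant of~\cite{BenEfraimL08}]
For every $\psi:\{0,1\}^p\to\mathbb{R}$ and uniformly random $x$, we have $\Ex|\psi(x)-\Ex\psi|\le\frac\pi4\,\Ex|\nabla\psi|(x)$.
\end{theorem}

Since $\bar x$ is also uniform, it follows that
\begin{equation}\label{eq:poincare}
\Ex|\psi(x)-\psi(\bar x)|\le\frac\pi2\,\Ex|\nabla\psi|(x).
\end{equation}

Next we collect the deterministic facts that we need. Parts (i) and (ii) are standard (see~\cite{AhujaMO93,GranotV85}), and part (iii) adapts the argument of~\cite{KargerL98}.

\begin{lemma}\label{lem:sens}
Let $f=f^*(c)$, $f'=f^*(c')$, $\Delta=f'-f$, and $v=\norm{c-c'}$. Then
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item fewer than $n$ edges satisfy $0<f(e)<c(e)$;
\item $|\Delta(e)|\le v$ for every edge $e$, and $\norm\Delta\le nv$;
\item $\sum_{e\in E}\min\{|\Delta(e)|,\tau\}\le v+n\sqrt{8\tau v}$ for every $\tau>0$.
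\end{enumerate}
\end{lemma}

\begin{proof}
Add an uncapacitated edge $(t,s)$ that carries the flow value, so that flows become circulations. Order circulations lexicographically by the vector $(-\val(g),\,w\cdot g,\,g(e_1),\dots,g(e_m))$. This order $\prec$ is total and invariant under translations, and $f^*(c)$ is its least element among the integral flows feasible for $c$. In particular, every nonzero circulation $Z$ satisfies $Z\prec0$ or $-Z\prec0$.

If the edges in (i) contained an undirected cycle, and $Z$ sent one unit around it, then both $f+Z$ and $f-Z$ would be feasible for $c$. One of them would precede $f$. So these edges form a forest, which proves (i).

Let $H$ consist of the edges with $\Delta(e)\ne0$, reversed where $\Delta(e)<0$. Then $|\Delta|$ is a circulation in $H$. Define
\[B=\{e\in E: c(e)=f(e)<f'(e)\}\cup\{e\in E: c'(e)=f'(e)<f(e)\}.\]
For $e\in B$ we have $|\Delta(e)|\le|c(e)-c'(e)|$, and so $\sum_{e\in B}|\Delta(e)|\le v$.

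We claim that every directed cycle of $H$ meets $B$. Let $Z$ send one unit around a cycle that does not. Both $f+Z$ and $f'-Z$ lie coordinate-wise between $f$ and $f'$, so they are nonnegative. If $f+Z$ exceeded $c$ on an edge, that edge would belong to the first set in the definition of $B$. If $f'-Z$ exceeded $c'$, the edge would belong to the second. Thus $f+Z$ is feasible for $c$, and $f'-Z$ is feasible for $c'$. But $f+Z\prec f$ or $f'-Z\prec f'$, a contradiction.

Decompose $|\Delta|$ into unit flows on simple directed cycles of $H$. By the claim there are at most $v$ of them, which proves (ii).

For (iii) we may assume $v>0$. By the claim, $H-B$ has a topological order. Let the \emph{span} of an edge be the distance between its endpoints in this order. Only edges of $B$ go backwards, so at most $v$ units of $|\Delta|$ enter each prefix of the order, and hence at most $v$ units leave it. Summing over the prefixes gives
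\[\sum_{e\in E\setminus B}|\Delta(e)|\cdot\operatorname{span}(e)\le nv.\]
For every real $d>0$, at most $2nd$ edges of $G$ have span at most $d$, because $G$ has no parallel edges. The sum in (iii) is therefore at most $v+2nd\tau+nv/d$. Take $d=\sqrt{v/(2\tau)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Draw two independent copies of $(\xi_1,\dots,\xi_p)$. For $x\in\{0,1\}^p$, let $c_x$ be the capacities obtained by taking $\xi_j$ from the first copy if $x_j=0$, and from the second copy otherwise. For uniformly random $x$, the pair $(c_x,c_{\bar x})$ has the same law as $(c,c')$. We condition on the two copies and write $f_x=f^*(c_x)$. It suffices to prove that
\begin{equation}\label{eq:cube}
\Ex_x\norm{f_x-f_{\bar x}}\le10\,an\sqrt p\quad\text{whenever }\norm{c_x-c_{x^j}}\le a\text{ for all }x,j.
\end{equation}

\paragraph{Splitting the range.} Define
\[g_x(e)=\max\big\{a,\ \min\{f_x(e),\,c_x(e)-2a\}\big\}.\]
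If the inner minimum is at least $a$, then $f_x(e)-g_x(e)\in[0,2a]$. Otherwise $g_x(e)=a$ and $f_x(e)<3a$. In both cases $f_x(e)-g_x(e)\in[-a,2a]$, and hence
\begin{equation}\label{eq:split}
\norm{f_x-f_{\bar x}}\le\norm{g_x-g_{\bar x}}+\sum_e\min\{|f_x(e)-f_{\bar x}(e)|,3a\}.
\end{equation}
We regard $c(e)$ and $g(e)$ as functions of $x$. By the Cauchy-Schwarz inequality, for every $x$,
\begin{equation}\label{eq:gradc}
\sum_e|\nabla c(e)|(x)\le\sqrt m\,\Big(\sum_j\norm{c_x-c_{x^j}}^2\Big)^{1/2}\le an\sqrt p.
\end{equation}

\paragraph{The middle of the range.} Fix $x$ and an edge $e$, and let $y=x^j$. By Lemma~\ref{lem:sens}(ii), $|f_x(e)-f_y(e)|\le a$. There are three cases.
\begin{itemize}[itemsep=2pt]
\item If $f_x(e)=0$, then $f_y(e)\le a$, and so $g_x(e)=g_y(e)=a$.
\item If $f_x(e)=c_x(e)$, then $f_y(e)\ge c_x(e)-a\ge c_y(e)-2a$. The inner minimum is attained by its second argument at both $x$ and $y$, and so $|g_x(e)-g_y(e)|\le|c_x(e)-c_y(e)|$.
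\item Otherwise, we use that $|g_x(e)-g_y(e)|\le a$, since both arguments of the minimum change by at most $a$.
\end{itemize}
The case depends on $x$ and $e$, but not on $j$. By Lemma~\ref{lem:sens}(i), fewer than $n$ edges are in the third case. Together with~\eqref{eq:gradc}, this gives, for every $x$,
\[\sum_e|\nabla g(e)|(x)\le n\cdot a\sqrt p+\sum_e|\nabla c(e)|(x)\le2an\sqrt p.\]
Applying~\eqref{eq:poincare} to each edge, we get $\Ex\norm{g_x-g_{\bar x}}\le\pi an\sqrt p$.

\paragraph{The ends of the range.} Let $v=\norm{c_x-c_{\bar x}}$. We always have $v\le ap$, and \eqref{eq:poincare} and~\eqref{eq:gradc} give $\Ex v\le\frac\pi2an\sqrt p$. By Lemma~\ref{lem:sens}(iii) with $\tau=3a$, the last sum in~\eqref{eq:split} has expectation at most $(\pi/2+\sqrt{24})\,an\sqrt p$.

Since $3\pi/2+\sqrt{24}<10$, this proves~\eqref{eq:cube}. Finally, by averaging over $c'$, some fixed $f^*(c')$ is a prediction with expected error at most $10\,an\sqrt p$.
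\end{proof}

Noise of different magnitudes can be handled one scale at a time.

\begin{corollary}\label{cor:variance}
If the capacities are independent, and the sum of their variances is $\sigma^2<\infty$, then the representation error is $O(n\sigma\sqrt{\log n})$.
\end{corollary}

\begin{proof}
Condition on two samples $c,c'$, and define $c_x$ for $x\in\{0,1\}^E$ as before. Let $a_e=|c(e)-c'(e)|$ and $A^2=\sum_ea_e^2$, so that $\Ex A\le\sqrt2\sigma$. We pass from $x$ to $\bar x$ by flipping one group of bits at a time. Every intermediate point is uniformly distributed.

The first group consists of the edges with $a_e\le A/m$. By Lemma~\ref{lem:sens}(ii), it moves $f^*$ by at most $nA$. Split the other edges into $O(\log n)$ groups, within each of which the $a_e$ differ by a factor of at most $2$. By~\eqref{eq:cube}, applied with the bits outside a group $I$ fixed, flipping $I$ moves $f^*$ by at most $20n(\sum_{e\in I}a_e^2)^{1/2}$ in expectation. By the Cauchy-Schwarz inequality, the total is $O(nA\sqrt{\log n})$.
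\end{proof}

\section{Limitations and open problems}

\paragraph{Tie-breaking.}
Theorem~\ref{thm:upper} does not hold for arbitrary choices of $f^*$, since an arbitrary rule may jump between two distant maximum flows when an irrelevant capacity changes. It does bound the expected distance to the nearest maximum flow, which is the quantity that the warm-started algorithm needs. Theorem~\ref{thm:slow} is proved for unit costs. We do not know whether its gap can be reached for every tie-breaking rule under independent noise.

\paragraph{Iterations and running time.}
Our lower bounds on $T$ count the iterations of the algorithm of~\cite{PolakZ24}. They do not bound the running time of algorithms that find many augmenting paths in one search.

\paragraph{Small capacities.}
The networks in Theorems~\ref{thm:slow} and~\ref{thm:lower} use capacities that grow with $p$. We do not know whether the bound $O(n\sqrt p)$ is tight for unit capacities, which is the case of independent edge failures.

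\paragraph{Logarithmic factors.}
Theorem~\ref{thm:lower} is matched by Theorem~\ref{thm:upper} only for constant $K$. Can $K$ predictions always reduce the error to $O(an\sqrt{p/\log(2K)})$? It is also open whether the factor $\sqrt{\log n}$ in Corollary~\ref{cor:variance} is necessary, as Theorem~\ref{thm:lower} gives only $\Omega(n\sigma)$.

\end{document}
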